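# Contrastive learning identifies non-linear systems driven by hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics contrastive learning (DCL) recovers a latent system up to an affine map when the next state is a bijective function of the current state plus Gaussian noise. We extend this guarantee to systems that are also driven by unobserved controls, mode switches or hidden states. The law of the next state is then an unknown Gaussian location mixture, possibly continuous, whose shape varies with the past. We show that every minimizer of the contrastive loss with a stochastic dynamics model recovers the latents and their full transition law up to one affine map. The mixing function need only be measurable and injective. For continuous surjective dynamics, any bounded hidden input is allowed. For general dynamics, an excitation condition and a generic non-degeneracy condition suffice, and $d+1$ contexts can satisfy both in dimension $d$. A counterexample shows that variability of the conditional means cannot replace excitation.

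## 1 Introduction

A recorded system is rarely closed. It receives inputs that were not logged, changes its regime, and interacts with parts that no sensor reaches. With latents $x_t\in\mathbb R^d$, observations $y_t\in\mathbb R^D$ and Gaussian noise $\varepsilon_t$, such a system reads

$$x_{t+1}=f(x_t,s_t)+\varepsilon_t,\qquad y_t=g(x_t).\tag{1}$$

The hidden variable $s_t$ may have any dimension, may have memory, and may react to past states. We ask whether the observations still determine $x_t$ and its dynamics.

González Laiz, Schmidt and Schneider (2025, Theorem 1) give a positive answer when $s_t$ is absent and $f$ is bijective. Their minimizers invert $g$ up to an affine map and recover $f$ up to conjugation by that map. They study switching, control and partial observation in experiments, outside the scope of that theorem. Their proof differentiates a quadratic log-density. Once $s_t$ is integrated out, the log-density has no parametric form, and the argument no longer applies.

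**Background.** Affine identifiability is usually derived from conditional laws in an exponential family (Hyvärinen et al., 2019; Khemakhem et al., 2020) or of a prescribed shape (Zimmermann et al., 2021). Recent work extends the Gaussian case to history-dependent means and other objectives (Mikulasch and Zenke, 2026a), to interventional models (Tolle et al., 2026), and to joint-embedding world models (Klindt et al., 2026; Zhang et al., 2026). The closest results for mixtures are those of Kivva et al. (2022) and Balsells-Rodas et al. (2024, 2026). They treat discrete mixtures or finitely many regimes, and they require a piecewise affine $g$.

**Contributions.** We equip DCL with a stochastic dynamics model (Section 2) and prove that it identifies systems of the form (1) (Section 3). To our knowledge, this is the first affine identifiability theorem for Gaussian location mixtures in which both the mixing function and the context-dependent mixing measures are nonparametric. It contains the DCL theorem. Section 4 gives applications and Section 5 gives counterexamples. The proof continues the inverse of the encoder into the complex domain along Brownian paths.

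## 2 Contrastive learning with a stochastic dynamics model

The *context* $c=(x_t,\dots,x_{t-n+1},u_t)$ consists of a window of states and an optional observed control or label $u_t$. A model consists of a Borel encoder $h:\mathbb R^D\to\mathbb R^d$ and a Borel dynamics model $\hat f$. Using an independent seed $\omega\sim U[0,1]$, it predicts

$$\hat m=\hat f\big(h(y_t),\dots,h(y_{t-n+1}),u_t;\,\omega\big)\in\mathbb R^d .$$

A candidate successor $y'$ receives the score

$$\psi(c,y')=\log \mathbb E_\omega\exp\big(-\|\hat m-h(y')\|^2\big)-\alpha(y').\tag{2}$$

For $n=1$ and an $\hat f$ that ignores $u_t$ and $\omega$, this is the DCL score.

Let $q$ be the marginal density of $x_{t+1}$. We cover both corrections considered by González Laiz et al. (2025):

- The *latent correction* is $\alpha(g(x))=\log q(x)$. It is the one used in their proof.
- The *embedding correction* is $\alpha(y')=\log q_h(h(y'))$, where $q_h$ is the density of $h(y_{t+1})$. It is the target of their kernel density estimate and depends only on observable quantities. With this correction we admit only encoders for which $q_h$ exists.

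Take the positive $y'_0=y_{t+1}$ and $M\ge1$ independent negatives $y'_1,\dots,y'_M$ from its marginal law. The population InfoNCE loss is

$$\mathcal L=\mathbb E\Big[-\psi(c,y'_0)+\log\sum_{i=0}^M e^{\psi(c,y'_i)}\Big].\tag{3}$$

The expectation may refer to a stationary process or to a random time in a population of trials. In the second case the time index is one more hidden variable.

## 3 Structural identifiability under hidden inputs

**Data-generating process.** We put $m_t=f(x_t,s_t)$ and use no further structure:

$$x_{t+1}=m_t+\varepsilon_t,\qquad y_t=g(x_t).\tag{4}$$

Let $\mu_c$ be the conditional law of $m_t$ given $c$. Under (A2) below, $x_{t+1}$ has conditional density $p_c=\mu_c*\mathcal N(0,\Sigma)$. This density extends to an entire function on $\mathbb C^d$.

**Theorem 1 (Contrastive identification with hidden variables).** *Suppose the following.*

- *(A1) The data follow (4), and $g$ is Borel and injective.*
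- *(A2) The noise $\varepsilon_t\sim\mathcal N(0,\Sigma)$ is independent of $(m_t,c)$, with unknown $\Sigma\succ0$.*
- *(A3) There is a measurable set $\mathcal C$ of contexts at which $\mu_c$ has compact support, with two properties.*
  - *(i) Excitation. There is a point $o\in\mathbb R^d$ such that, for every unit vector $\theta$, with positive probability $c\in\mathcal C$ and $\operatorname{supp}\mu_c\subset\{m:\theta\cdot(m-o)>0\}$.*
  - *(ii) No common factor. The set $\{\xi\in\mathbb C^d:p_c(\xi)=0\text{ for almost every }c\in\mathcal C\}$ contains no complex hypersurface (no point, if $d=1$).*
- *(A4) The pair $(h,\hat f)$ is a global minimizer of (3), for some $M\ge1$ and either correction.*

*Then:*

- *(a) There are an invertible matrix $L$ and a vector $b$ with $h(g(x))=Lx+b$ for almost every $x$.*
- *(b) The matrix $\Delta=L\Sigma L^\top-\frac12I$ is positive semidefinite. For almost every $c$, the prediction $\hat m$ has the law of $Lm+b+\eta$, where $m\sim\mu_c$ and $\eta\sim\mathcal N(0,\Delta)$ are independent.*
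- *(c) If the law of $\hat m$ has compact support on a set of contexts of positive probability, then $L=Q(2\Sigma)^{-1/2}$ with $Q$ orthogonal. In that case $\hat m$ has the law of $Lm+b$ for almost every $c$.*

*Proof.* See Appendix A. ∎

Part (b) says that $\hat m+\mathcal N(0,\frac12I)$ has exactly the conditional law of $Lx_{t+1}+b$. Part (c) also separates the hidden forcing from the noise.

In Corollaries 1, 2 and 4, we keep (A1), (A2) and (A4). We also assume that the context contains $x_t$ and that $x_t$ has a positive density, as it does after one step of (4). The proofs are in Appendix B.

**Corollary 1 (No hidden variables).** *Let $m_t=f(x_t)$, where $f$ is Borel and no affine hyperplane contains $f(x_t)$ almost surely. Then (A3) holds. A deterministic one-step dynamics model satisfies $\hat f(Lx+b)=Lf(x)+b$ almost everywhere, with $L=Q(2\Sigma)^{-1/2}$.*

This is the DCL theorem without bijectivity or differentiability. The factor $2$ comes from the $\frac12$ in the Gaussian exponent. The next corollary shows that the setting of that theorem tolerates every bounded hidden input.

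**Corollary 2 (Arbitrary bounded inputs).** *Let $f:\mathbb R^d\to\mathbb R^d$ be continuous and onto, and let $\|m_t-f(x_t)\|$ be bounded by a constant. Then (a)–(c) hold without assuming (A3). If moreover $\mathbb E[m_t\mid c]=f(x_t)$, then $\mathbb E_\omega\hat m=Lf(x_t)+b$.*

The input may be large, state-dependent or adversarial. Theorem 1 also has a consequence that does not refer to any learning method.

**Corollary 3 (Identifiability from the observed law).** *Let a system satisfy (A1)–(A3). Let a second system in $\mathbb R^d$, with mixing function $\tilde g$, satisfy only (A1)–(A2). If both give the same joint law to the observed context and the next observation, then $\tilde g^{-1}\circ g$ agrees almost everywhere with an invertible affine map.*

**Remarks on the assumptions.** Condition (i) asks that the past can sometimes force $m_t$ to a chosen side of $o$, whatever the hidden variable does. Without hidden variables it reduces to the usual rank condition on the means.

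Condition (ii) excludes an exact cancellation shared by almost all contexts in $\mathcal C$. It holds if the hidden variable has no effect on a subset of $\mathcal C$ of positive probability, because a Gaussian density has no complex zeros. Section 4 shows that it is generic.

Contexts outside $\mathcal C$ are unrestricted, yet their transition laws are recovered too. In (A4), it is enough to minimize over any class that contains the true system.

## 4 Switching dynamics, hidden states and environments

**Switching.** The modes below need not be Markov, independent of the state, or finite in number.

**Corollary 4.** *Let $m_t=A_tx_t$, where the hidden matrix $A_t$ lies in a compact set $\mathcal A$ of matrices with $A+A^\top\succ0$. Then (A3) holds. Suppose also that $\mathcal A$ is finite and that $\hat f$ applies to $h(y_t)$ a randomly selected member of a finite bank of affine maps. Then, for every mode $A$ of positive probability, some member of the bank has linear part $LAL^{-1}$.*

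This covers rotations through angles below $90^\circ$. The selection probabilities may depend on the context. The score (2) averages over modes, whereas the $\nabla$-SLDS model of González Laiz et al. (2025) selects a mode using the successor.

**Hidden states.** Consider a partly recorded network $x_{t+1}=\tanh(Ax_t+s_t)+\varepsilon_t$. Here $A$ is invertible and $s_t$ is the bounded input from any number of unrecorded units, so the observation is not injective on the full state. For suitable large $x_t$, the support of $\mu_c$ lies arbitrarily close to any chosen corner of $[-1,1]^d$. This gives (i) with $o=0$. It also gives (ii), since $p_c(\xi)$ then approaches a non-zero Gaussian value for every $\xi$.

**Finitely many environments.** Let the context be a label with $d+1$ values, each of positive probability. Take a regular simplex inscribed in the unit sphere, which has inradius $1/d$. Condition (i) holds for *any* measures $\mu_0,\dots,\mu_d$ supported at distance less than $1/d$ from the respective vertices.

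To see that (ii) is generic, replace $\mu_0$ by $(1-\lambda)\mu_0+\lambda\delta_m$ with $m\in\operatorname{supp}\mu_0$. The set $\{p_1=0\}$ has countably many irreducible components. The new $p_0$ vanishes identically on a given component for at most one $\lambda$. Hence (ii) holds for all but countably many $\lambda\in[0,1]$.

## 5 Limits of identifiability

Corollary 1 suggests that affinely spanning conditional means might be enough. With hidden variables this is false.

**Proposition 1.** *For every $d\ge2$ there is a Markov system with bounded $m_t$ that satisfies (A1), (A2) and (A3)(ii), and whose conditional means affinely span $\mathbb R^d$, but for which (a) fails. For both corrections, some global minimizer has bounded predictions and a non-affine analytic diffeomorphism as $h\circ g$.*

The proof is in Appendix C. Two simpler examples mark further limits.

*The number $d+1$ is optimal.* Take at most $d$ contexts, $\Sigma=I$, and point masses $\mu_c$ in the hyperplane $\{m_d=0\}$. Flipping the sign of the last coordinate wherever its modulus exceeds $1$ preserves every $p_c$.

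*The correction cannot be a free parameter.* Take $d=1$, $\Sigma=1$ and two contexts with $m=\pm1$. Their likelihood ratio is $e^{2x}$. In the coordinate $z=\sqrt2\,h(g(x))$, a stochastic dynamics model can produce a multiple of the ratio $e^{2z}+e^{3z}$. The equation $e^{2x}=e^{2z}+e^{3z}$ defines a non-affine encoder, and a free $\alpha$ makes its score optimal.

## 6 Discussion

In continuous time, the quadratic variation of a diffusion reveals the noise geometry whatever the drift is. In discrete time, the hidden drift and the noise contribute at the same order. Theorem 1 shows that a Gaussian noise component can still fix the affine structure, however small that component is.

Nonparametric results in non-linear ICA rely on conditionally independent coordinates (Hyvärinen et al., 2019; Yao et al., 2022), which we do not need. The results for piecewise affine $g$ do not need (A3), so Theorem 1 does not subsume them. Mikulasch and Zenke (2026b) treat nuisance variables, which is a complementary extension.

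Our theorem concerns exact minimizers of the population loss and gives no sample complexity. It does not cover observation noise. It recovers the effect of $s_t$ on the latents, but not $s_t$ itself. We do not know whether (A3)(ii) can always be removed, as it can in Corollary 2.

## 7 Conclusion

Contrastive system identification does not require a closed system. Under the conditions above, a stochastic dynamics model recovers the latent state and its transition law with no parametric model of the hidden variables or of the mixing function.

## References

- Balsells-Rodas, Wang, Li (2024). On the identifiability of switching dynamical systems. ICML.
- Balsells-Rodas, Matsui, Mediano, Wang, Li (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Burkholder, Gundy, Silverstein (1971). A maximal function characterization of the class $H^p$. Trans. AMS 157.
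- Davis (1975). Picard's theorem and Brownian motion. Trans. AMS 213.
- Garnett (1981). *Bounded Analytic Functions*. Academic Press.
- González Laiz, Schmidt, Schneider (2025). Self-supervised contrastive learning performs non-linear system identification. ICLR. arXiv:2410.14673.
- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. Neural Networks 12.
- Hyvärinen, Sasaki, Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS.
- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS.
- Kivva, Rajendran, Ravikumar, Aragam (2022). Identifiability of deep generative models without auxiliary information. NeurIPS.
- Klindt, LeCun, Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Linnik, Ostrovskii (1977). *Decomposition of Random Variables and Vectors*. AMS.
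- Ma, Collins (2018). Noise contrastive estimation and negative sampling for conditional models. EMNLP.
- Mikulasch, Zenke (2026a). Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517.
- Mikulasch, Zenke (2026b). Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Tolle, Balsells-Rodas, Wang, Mediano, Nejatbakhsh (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Yao, Chen, Zhang (2022). Temporally disentangled representation learning. NeurIPS.
- Zhang, Guan, Zhang, Li, Zhang, Li (2026). On the identifiability of controlled world models. arXiv:2607.22430.
- Zimmermann, Sharma, Schneider, Bethge, Brendel (2021). Contrastive learning inverts the data generating process. ICML.

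## A Proof of the main result

Steps 1 and 2 show that an optimal encoder has a real-analytic left inverse. Step 3 continues this inverse along Brownian paths, and Step 4 shows that the continuation is single-valued. Step 5 shows that it is affine, and Step 6 recovers the dynamics.

Several tools are classical. Step 1 is the standard description of InfoNCE optima (van den Oord et al., 2018; Ma and Collins, 2018). The use of $|F(x)|\le F(\operatorname{Re}x)$ with growth estimates comes from the theory around Cramér's decomposition theorem (Linnik and Ostrovskii, 1977). Brownian arguments in function theory go back to Burkholder et al. (1971) and Davis (1975), among others. Step 4 uses a Phragmén–Lindelöf argument.

On $\mathbb C^d$, we write $x\cdot z=\sum_ix_iz_i$ for the bilinear product and $|x|$ for the Hermitian norm. Constants $C$ may change from line to line. After an affine change of latent coordinates, $\Sigma=I$ and $o=0$. We put $z(x)=\sqrt2\,h(g(x))$.

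### Step 1: The optimal score

Place the positive at a uniformly random position among the candidates. Given $c$ and the candidates, its position has posterior $\pi_i\propto p_c(x'_i)/q(x'_i)$. The loss is the expected entropy of $\pi$ plus the expected divergence $\mathrm{KL}(\pi\,\|\operatorname{softmax}\psi)$. The candidates have a positive joint density. So the divergence vanishes exactly when, for almost every $c$, the function $\psi(c,g(\cdot))-\log(p_c/q)$ is constant almost everywhere.

This value is attained with either correction. An injective Borel map has a Borel left inverse, so we may take $h=g^{-1}/\sqrt2$ and let $\sqrt2\,\hat m$ have law $\mu_c$. Every minimizer therefore satisfies, for almost every $c$,

$$e^{-x\cdot x/2}F_c(x)=q(x)e^{-\alpha(g(x))}\,e^{-z(x)\cdot z(x)/2}\,G_c(z(x))\quad\text{for a.e. }x,\tag{5}$$

where, for some constants $K_c>0$,

$$F_c(x)=(2\pi)^{-d/2}\!\int e^{m\cdot x-|m|^2/2}\mu_c(dm),\qquad G_c(z)=K_c\,\mathbb E_\omega\, e^{\sqrt2\hat m\cdot z-|\hat m|^2}.$$

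Additive constants in $\alpha$ are absorbed into $K_c$. We remove from $\mathcal C$ the null set on which (5) fails.

Both functions are entire, bounded by a multiple of $e^{|\cdot|^2/2}$, and positive and log-convex on $\mathbb R^d$. For $c\in\mathcal C$, the function $F_c$ and its first derivatives are bounded by $C_ce^{C_c|\operatorname{Re}x|}$.

By (i) and compactness of the sphere, there are $\kappa>0$ and contexts $1,\dots,N$ in $\mathcal C$ with the following property. For every $v\in\mathbb R^d$, some $j\le N$ has $m\cdot v\le-\kappa|v|$ on $\operatorname{supp}\mu_j$. Take $v=\operatorname{Re}x-a$ and use $|F_j(x)|\le F_j(\operatorname{Re}x)$. This gives

$$\min_{j\le N}\frac{|F_j(x)|}{F_j(a)}\le e^{-\kappa|\operatorname{Re}x-a|}\qquad(x\in\mathbb C^d,\ a\in\mathbb R^d).\tag{6}$$

### Step 2: An analytic inverse of the encoder

On $\mathbb R^d$ define $R=(\log(F_j/F_1))_{j=2}^N$ and $\tilde R=(\log(G_j/G_1))_{j=2}^N$. Applying (6) to $(x,a)$ and to $(a,x)$ gives $\|R(x)-R(a)\|_\infty\ge\kappa|x-a|$. Thus $R$ is a proper injective immersion. Its image $\mathcal M$ is a closed real-analytic submanifold, on which $R^{-1}$ is analytic and Lipschitz.

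By (5), $\tilde R(z(x))=R(x)$ on a Borel set $X_0$ of full measure. The locally Lipschitz map $R^{-1}\circ\tilde R$ sends the closed set $E_0=\tilde R^{-1}(\mathcal M)$ onto a superset of $X_0$. Hence $E_0$ has positive measure.

Consider the points all of whose neighbourhoods meet $E_0$ in positive measure. They form a non-empty closed set. This set is also open, because $E_0$ is locally a common zero set of analytic functions. So $E_0=\mathbb R^d$. Consequently $\Psi=R^{-1}\circ\tilde R$ is analytic on $\mathbb R^d$, and

$$\Psi(z(x))=x\qquad(x\in X_0).\tag{7}$$

By Sard's theorem, $\det D\Psi\not\equiv0$. Since $\Psi$ preserves null sets, an analytic function that vanishes at $z(x)$ for almost every $x$ vanishes identically.

The map $\Psi$ is injective on the Borel set $z(X_0)$. By the area formula, $z(x_{t+1})$ has density $q(\Psi)|\det D\Psi|$ on this set. Hence the factor $qe^{-\alpha}$ in (5) equals $|\det D\Psi(z(x))|^{-k}$ almost everywhere. Here $k=0$ for the latent correction and $k=1$ for the embedding correction.

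It follows that $x=\Psi(z)$ and $w=F_1(\Psi(z))/G_1(z)$, as functions of $z$, satisfy on all of $\mathbb R^d$

$$F_c(x)=w\,G_c(z)\quad(c\in\mathcal C),\qquad w^2(\det Dx)^{2k}=e^{x\cdot x-z\cdot z}.\tag{8}$$

Since $R$ is an immersion, we can number the contexts so that

$$W=\det\big[(F_j,\nabla F_j)\big]_{j=1}^{d+1}\not\equiv0 .$$

Define $\tilde W$ in the same way from the $G_j$. Differentiating the first equations in (8) gives, for any local solution,

$$W(x)\det Dx=w^{d+1}\tilde W(z).\tag{9}$$

In particular $\tilde W\not\equiv0$. We also have $\log|W(x)|\le C(1+|\operatorname{Re}x|)$ and, by Cauchy's estimates, $\log|\tilde W(z)|\le C(1+|z|^2)$.

### Step 3: Continuation along Brownian paths

A *branch* at $z_0\in\mathbb C^d$ is a germ at $z_0$ of a holomorphic solution $(x(z),w(z))$ of (8), where we require $(\tilde WG_1\cdots G_N)(z_0)\ne0$. By (8) and (9), a branch has $w\ne0$, $W(x)\ne0$ and $\det Dx\ne0$. The map $\Psi$ provides a branch at every real point with $\tilde W\neq0$.

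A *self-branch* is defined in the same way, with $F_c$ in place of $G_c$ and $W$ in place of $\tilde W$. The next lemma and its proof apply to both notions.

**Lemma 1.** *Let $\ell(\zeta)=a+\zeta v$ with $a,v\in\mathbb R^d$, and take a branch at $\ell(\zeta_0)$. Let $B$ be planar Brownian motion from $\zeta_0$. Let $\tau$ be its exit time from $\{|\zeta|<\rho\}$, where $\rho>|\zeta_0|$. Almost surely, the branch continues through branches along $\ell(B_t)$ for $0\le t\le\tau$. Its values $(X_t,w_t)$ satisfy*

$$\mathbb E\sup_{t\le\tau}|X_t|+\mathbb E\,|\operatorname{Re}(X_\tau\cdot X_\tau)|\le C(1+\rho^2),\tag{10}$$

*with $C$ independent of $\rho$. The processes $X_t$ and $\log|w_t|$ are local martingales.*

*Proof.* Choose $\Lambda=C_0(1+\rho^2)\ge1$ so that it bounds $|z|^2$, $\log|\tilde W(z)|$, $\log|G_j(z)|$ and $\log F_j(0)$ from above, for all $j\le N$ and $z\in\ell(\{|\zeta|\le\rho\})$. On branches over this disc define

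$$
\begin{aligned}
H_0&=(\Lambda-\log|\tilde W(z)|)+\textstyle\sum_{j\le N}(\Lambda-\log|G_j(z)|),\\
H_1&=\Lambda+H_0-\log|w|,\\
H_2&=\Lambda+C_1H_1-\log|W(x)|,
\end{aligned}
$$

and put $H=\Lambda+H_0+H_1+H_2$.

Every summand of $H_0$ is non-negative. By (6) with $a=0$ and by (8), some $j$ satisfies

$$\kappa|\operatorname{Re}x|\le\log F_j(0)-\log|G_j(z)|-\log|w|\le H_1 .$$

The growth bound on $W$ then gives $H_2\ge0$, once $C_0$ and $C_1$ are large enough. Their choice does not depend on $\rho$.

Therefore $|\operatorname{Re}x|$ and the absolute values of $\log|w|$, $\log|W(x)|$, $\log|\tilde W(z)|$ and $\log|G_j(z)|$ are at most $CH$. By (9), the same holds for $\log|\det Dx|$. Now use the last equation in (8) and the identity $|\operatorname{Im}x|^2=|\operatorname{Re}x|^2-\operatorname{Re}(x\cdot x)$. We obtain

$$|\operatorname{Re}(x\cdot x)|\le CH,\qquad |x|\le CH.\tag{11}$$

Continuation along a path cannot stop while $H$ stays bounded. Indeed, along some sequence of times increasing to the terminal time, $(z,x,w)$ converges to a point $(z_*,x_*,w_*)$. At that point $w_*$, $W(x_*)$, $\tilde W(z_*)$ and all $G_j(z_*)$ are non-zero. The equations $F_j(x)=wG_j(z)$ for $j\le d+1$ have Jacobian determinant $-W(x_*)/w_*\neq0$ in $(w,x)$ there. The implicit function theorem gives a unique nearby holomorphic solution on a ball around $z_*$. This solution agrees with our germs late in the sequence, so it satisfies all of (8) by the identity theorem. It extends the continuation.

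Along the continuation, $x$, $\log|w|$ and $H$ are locally harmonic functions of $\zeta$, so they give local martingales. Moreover $H\ge0$, and its initial value is at most $C(1+\rho^2)$.

Let $T_n$ be the first time at which $H\ge n$. Optional stopping gives $\mathbb P(T_n\le\tau)\le C(1+\rho^2)/n$. So the continuation reaches $\tau$ almost surely. By Fatou's lemma, $H$ has mean at most $C(1+\rho^2)$ at every stopping time up to $\tau$. With (11), this bounds the second term in (10).

For the first term, $|x|^{1/2}$ is subharmonic in $\zeta$. Hence $|X_{t\wedge T_n\wedge\tau}|^{1/2}$ is a bounded submartingale. Doob's $L^2$ inequality and (11) give

$$\mathbb E\sup_{t\le T_n\wedge\tau}|X_t|\le4\,\mathbb E|X_{T_n\wedge\tau}|\le C(1+\rho^2).$$

Let $n\to\infty$. ∎

### Step 4: Uniqueness of branches

**Lemma 2.** *Every self-branch has $x(z)=z$.*

*Proof.* We first show that $|w|\le1$ for every self-branch.

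*Choice of a line.* The common zero set $Z$ of the $F_c$, $c\in\mathcal C$, is analytic and has no real points. By (ii), it is empty or has real dimension at most $2d-4$. For $\xi\in Z$ and $\zeta\notin\mathbb R$, the equation $a+\zeta v=\xi$ determines $(a,v)\in\mathbb R^{2d}$ as a smooth function of $(\xi,\zeta)$. These pairs form a null set. So for almost every $(a,v)$, the line $\ell(\zeta)=a+\zeta v$ misses $Z$. By continuity, it suffices to prove $|w|\le1$ at $\ell(i)=a+iv$ for such lines.

Let $V(\zeta)$ be the supremum of $\log|w(\ell(\zeta))|$ over all self-branches at $\ell(\zeta)$, with $\sup\emptyset=-\infty$. Since $w=F_j(x)/F_j(z)$ for every $j\le N$, inequality (6) at the real point $\operatorname{Re}z$ gives

$$V(\zeta)\le S(\zeta):=\sum_{j\le N}\log\frac{F_j(\operatorname{Re}\ell(\zeta))}{|F_j(\ell(\zeta))|}.$$

Each summand is non-negative, and $S=0$ on the real axis.

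*A mean value inequality.* Let $\Omega\subset\mathbb C$ be a bounded domain with exit time $\tau_\Omega$. Because $\ell$ misses $Z$, there are finitely many $c\in\mathcal C$ for which $\max_c|F_c\circ\ell|$ has a positive lower bound on $\overline\Omega$. By (8), $\log|w_t|\le C_\Omega(1+|X_t|)$ for $t\le\tau_\Omega$.

By (10), the local martingale $\log|w_t|$ therefore has an integrable upper bound. The reverse Fatou lemma gives $\log|w_0|\le\mathbb E\log|w_{\tau_\Omega}|$. Consequently

$$V(\zeta)\le\mathbb E_\zeta\,U(B_{\tau_\Omega})\qquad(\zeta\in\Omega)\tag{12}$$

for every Borel function $U$ on $\partial\Omega$ that is bounded below and satisfies $U\ge V$.

*Linear growth.* The mean of $\log|F_j\circ\ell|$ over $|\zeta|=\rho$ is at least $\log F_j(a)$. So the mean of $S$ over this circle is at most $C(1+\rho)$. The Poisson kernel is at most $3$ at points with $|\zeta|\le\rho/2$. Hence (12) on discs gives $V(\zeta)\le C(1+|\zeta|)$.

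*Sublinear growth on two rays.* For large $C$, the function $e^{-C\zeta}F_j(\ell(\zeta))$ is bounded on $\operatorname{Re}\zeta\ge0$. A non-zero bounded holomorphic function on a half-plane has Poisson-integrable boundary log-modulus (Garnett, 1981, Chapter II). Therefore

$$\int_0^\infty \frac{S(it)}{1+t^2}\,dt<\infty .$$

In a sector of opening at most $\pi/2$, truncated at radius $\rho$, the arc has harmonic measure $O(\rho^{-2})$ from a fixed point. By linear growth, its contribution to (12) vanishes as $\rho\to\infty$. In the first quadrant we obtain

$$V(re^{i\pi/4})\le\frac2\pi\int_0^\infty\frac{r^2t}{r^4+t^4}\,S(it)\,dt=o(r)\qquad(r\to\infty).$$

The last step is dominated convergence, using $rt(1+t^2)\le2(r^4+t^4)$ for $r\ge1$. The second quadrant gives the same bound on the ray of angle $3\pi/4$.

*The bound $|w|\le1$.* Fix $\delta>0$. The function $V-\delta\operatorname{Im}\zeta$ is bounded above on the real axis and on the two rays. These cut the upper half-plane into three sectors of opening at most $\pi/2$. Since $\operatorname{Im}\zeta$ is harmonic, (12) on the truncated sectors shows that $V-\delta\operatorname{Im}\zeta$ is bounded above on the half-plane. Applying (12) on large half-discs, with $V\le0$ on the real axis, now gives $V\le\delta\operatorname{Im}\zeta$. Letting $\delta\to0$ yields $V(i)\le0$.

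*The case of equality.* The local inverse of a self-branch is a self-branch with factor $1/w$. Hence $|w|\equiv1$, and $w$ is constant. Brownian motion hits the real axis, so by Lemma 1 the self-branch continues to a real point.

For real $z$ near that point, (6) gives $1=|w|\le e^{-\kappa|\operatorname{Re}x-z|}$. Thus $x(z)=z+i\beta(z)$ with $\beta$ real. The equation $F_j(z+i\beta)=wF_j(z)$ is then a case of equality in the triangle inequality. It forces $e^{im\cdot\beta(z)}=w$ for all $m\in\operatorname{supp}\mu_j$ and $j\le N$.

These supports span $\mathbb R^d$, so $\beta$ is locally constant and $Dx=I$. Taking moduli in the last equation of (8) gives $1=e^{-|\beta|^2}$. So the continued germ is the identity, and therefore the original germ is too. ∎

If $(x_1,w_1)$ and $(x_2,w_2)$ are branches at the same point, then $\big(x_2\circ x_1^{-1},(w_2/w_1)\circ x_1^{-1}\big)$ is a self-branch. Lemma 2 gives $x_1=x_2$. The branches thus define a single holomorphic map $x$ on the open set $\mathcal U\subset\mathbb C^d$ of points that carry a branch.

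### Step 5: The encoder is affine

Fix $a,v\in\mathbb R^d$ with $\tilde W(a)\ne0$. Put $\gamma(\zeta)=x(a+\zeta v)$ wherever $a+\zeta v\in\mathcal U$. For real $\zeta$ near $0$, we have $\gamma(\zeta)=\Psi(a+\zeta v)$.

Apply Lemma 1 from $\zeta_0=0$. On each circle $|\zeta|=\rho$, the map $\gamma$ is defined almost everywhere, and the means of $|\gamma|$ and $|\operatorname{Re}(\gamma\cdot\gamma)|$ are at most $C(1+\rho^2)$.

From any starting point in the domain of $\gamma$ inside the circle, (10) shows that $\gamma(B_{t\wedge\tau})$ is a uniformly integrable martingale. So $\gamma$ agrees there with the Poisson integral of its values on the circle. That integral is harmonic in the disc and holomorphic near $0$, hence holomorphic in the disc. As $\rho$ is arbitrary, $\gamma$ extends to an entire map.

The bound on $|\gamma|$ and Cauchy's formula make $\gamma$ a polynomial. The bound on $|\operatorname{Re}(\gamma\cdot\gamma)|$ gives $\deg(\gamma\cdot\gamma)\le2$. The coefficients of $\gamma$ are real, so its leading coefficient cannot cancel in $\gamma\cdot\gamma$. Hence $\deg\gamma\le1$.

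Thus $D^2\Psi(a)[v,v]=0$ for every $v$ and a dense set of $a$. So $\Psi$ is affine, and it is invertible because $\det D\Psi\not\equiv0$. Equation (7) proves (a).

### Step 6: The transition law

Return to the original coordinates. By (a), $q(x)e^{-\alpha(g(x))}$ is constant for either correction. Equation (5) then says that the conditional densities of $Lx_{t+1}+b$ and of $\hat m+\mathcal N(0,\frac12I)$ are proportional, hence equal. For almost every $c$, their characteristic functions give

$$\mathbb E_\omega e^{i\theta\cdot\hat m}=e^{-\theta^\top\Delta\theta/2}\int e^{i\theta\cdot(Lm+b)}\mu_c(dm)\qquad(\theta\in\mathbb R^d).\tag{13}$$

If $\theta^\top\Delta\theta<0$ for some $\theta$, then $\theta\cdot(Lm+b)$ has the law of $\theta\cdot\hat m$ plus an independent non-degenerate Gaussian. This contradicts compact support on $\mathcal C$. Hence $\Delta\succeq0$, and (13) is statement (b).

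If $\Delta\neq0$, then (b) makes $\hat m$ unbounded at almost every context. Under the hypothesis of (c) we therefore have $\Delta=0$, which means that $L(2\Sigma)^{1/2}$ is orthogonal. ∎

## B Proofs of the corollaries

**Corollary 1.** Let $o$ be an interior point of the convex hull of the support of $f(x_t)$. Every open half-space with $o$ on its boundary meets this support, which gives (i). Each $p_c$ is Gaussian and has no complex zero, which gives (ii). Apply (c). ∎

**Corollary 2.** Since $f$ is continuous and onto, $f(x_t)$ visits every non-empty open set with positive probability. So (i) holds. Steps 1 and 2 do not use (ii), and we work in their coordinates.

Fix a unit vector $\theta$. Choose contexts $c_n$ satisfying (8) whose values $f_n$ of $f(x_t)$ have $|f_n|\to\infty$ and $f_n/|f_n|\to\theta$. The bound on the hidden input gives

$$|\log F_{c_n}(x)-\log F_{c_n}(0)-f_n\cdot x|\le C|x|\qquad(x\in\mathbb R^d),$$

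uniformly in $n$. By (8),

$$\frac{\log G_{c_n}(z)-\log F_{c_n}(0)}{|f_n|}\longrightarrow\theta\cdot\Psi(z)\qquad(z\in\mathbb R^d).$$

The functions on the left are convex. Hence $\theta\cdot\Psi$ is convex for every $\theta$, and $\Psi$ is affine. Equation (7) gives (a), and Step 6 gives (b) and (c). Taking means in (b) gives the last claim. ∎

**Corollary 3.** Build the optimal model of Step 1 from the second system, with encoder $(2\tilde\Sigma)^{-1/2}\tilde g^{-1}$. With the embedding correction, the loss depends only on the model and the observed law. So this model is also a global minimizer for the first system, and (a) applies. ∎

**Corollary 4.** For $x_t$ near a unit vector $\theta$, compactness gives $\theta\cdot Ax_t>0$ for all $A\in\mathcal A$. This is (i) with $o=0$. For fixed $\xi$, the value $p_c(\xi)$ tends to the non-zero number $\mathcal N(\xi;0,\Sigma)$ as $x_t\to0$, uniformly over the mode probabilities. This gives (ii).

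For a finite bank, (c) applies. If a mode $A$ has positive probability, then $LAx+b$ is the output of one fixed member of the bank at $Lx+b$, for all $x$ in a set of positive measure. Two affine maps that agree on such a set are equal. ∎

## C Proof of Proposition 1

We use a radius-dependent rotation, a classical source of non-identifiability (Hyvärinen and Pajunen, 1999). We choose it so that it preserves the Gaussian mixture form of $d+1$ densities at once.

Let $\Sigma=I$. Let $\chi\ge0$ be a non-zero smooth radial function supported in the unit ball. For $r>1$ put

$$\Gamma_0(x)=\int_{|m|\le r}e^{m\cdot x}dm,\qquad\Gamma_1(x)=\int e^{m\cdot x}\chi(m)\,dm .$$

Both are entire functions of $x\cdot x$ that do not vanish at $0$. In that variable, the zeros of $\Gamma_0$ scale as $r^{-2}$. Avoiding countably many values, we can choose $r$ so that $\Gamma_0$ and $(1+(x\cdot x)^2)\Gamma_1$ have no common zero.

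For a real polynomial $P$, the product $P\Gamma_1$ is the Laplace transform of the bounded function $P(-\nabla)\chi$, which is supported in the unit ball. Hence, for small $\lambda>0$, the function

$$\big(\Gamma_0(x)+\lambda P(x)\Gamma_1(x)\big)e^{-|x|^2/2}\tag{14}$$

is a positive multiple of a Gaussian location mixture with mixing measure supported on $\{|m|\le r\}$.

Let $p_0,\dots,p_d$ be the normalized densities for $P_0=0$ and $P_j=(1+(x\cdot x)^2)x_j$. By symmetry, $p_0$ has mean zero, and the mean of $p_j$ is a positive multiple of the $j$th basis vector. A common complex zero $\xi$ would satisfy $\Gamma_0(\xi)=0$ and, by the choice of $r$, $\xi_j=0$ for all $j$. This is impossible, so (ii) holds.

Let $\Phi$ rotate the first two coordinates through the angle $2\arctan|x|^2$. It is a non-affine analytic diffeomorphism that preserves $|x|$ and Lebesgue measure. The cosine and sine of the angle are $(1-|x|^4)/(1+|x|^4)$ and $2|x|^2/(1+|x|^4)$. So each $P_j\circ\Phi^{-1}$ is a polynomial, and the transported densities $p_j\circ\Phi^{-1}$ again have the form (14). Fix $\lambda$ small enough for both families.

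Partition $\mathbb R^d$ into $d+1$ radial shells of positive measure. When $x_t$ lies in shell $j$, draw $x_{t+1}$ from $p_j$, and let $g$ be the identity. The process $\Phi(x_t)$ also satisfies (4) with bounded $m_t$ and standard Gaussian noise. With mixing function $\Phi^{-1}$ it produces the same observations.

As in Corollary 3, its model, with $h=\Phi/\sqrt2$, is a global minimizer for the embedding correction. Since $\Phi$ preserves volume, the two corrections differ by a constant for this encoder. By Step 1, the model is a global minimizer for the latent correction as well. ∎
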